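# Worst-Case Hurdles for Sleeping Experts with Short Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *sleeping experts* problem only some of $n$ actions are available on each of $T$ rounds, and the decision-maker competes with the best ranking of the actions. Kleinberg et al. (2008) showed that efficient no-regret learning is NP-hard for algorithms that commit to a ranking before seeing which actions are available. Kanade and Steinke (2011) removed this restriction by assuming instead that DNF is hard to learn.

We show that the worst-case hardness of 3SAT excludes far more than rankings. Under the randomized Exponential Time Hypothesis, no $\mathrm{poly}(n,T)$-time algorithm is no-regret if it commits, before seeing the available actions, to a decision rule described by at most $2^{n^{1/200}}$ bits. The description language is arbitrary, and the rule may be chosen at random using the entire history. Under the same hypothesis, disjunctions cannot be agnostically learned to excess error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$ with hypotheses of that size. In particular, they cannot be learned with general circuits of size $\mathrm{poly}(n,\log(1/\epsilon))$. The hard instances use subconstant $\epsilon$, and the results do not cover rules whose size grows polynomially with $T$ or $1/\epsilon$.

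## 1 Introduction

In the sleeping experts problem, a decision-maker is shown a subset $S^t$ of $n$ actions on each round $t$. She picks one of them and then learns their payoffs. Her *regret* is measured against the best fixed ranking, which always plays its highest available action. Running Hedge [FS97] over all $n!$ rankings gives regret $O(\sqrt{Tn\log n})$ in $T$ rounds. Kleinberg, Niculescu-Mizil and Sharma [KNMS08] asked whether low regret can be obtained efficiently.

Two kinds of negative answer are known. Kleinberg et al. assume only $\mathsf{RP}\ne\mathsf{NP}$, but their algorithm must choose a ranking before it sees $S^t$. Kanade and Steinke [KS11] allow any efficient algorithm, but assume that DNF is not PAC-learnable, which is not known to follow from the hardness of an NP-complete problem. The restriction to rankings is a real one. When two actions are available per round, finding the best ranking is still NP-hard, yet an efficient algorithm that does not use rankings has nearly optimal regret [HKS12].

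We keep a worst-case assumption on 3SAT and replace rankings by arbitrary programs. A *decision rule* is any map that selects an action from each available set. An algorithm has *rule size* $b$ if, before seeing $S^t$, it chooses a rule from some fixed collection of at most $2^b$ rules. It may store the whole history and spend $\mathrm{poly}(n,T)$ time on this choice. Rankings have size $O(n\log n)$. Our main result uses the Exponential Time Hypothesis (ETH) and its gap version, both for randomized algorithms.

**Theorem 1.** *No algorithm for the sleeping experts problem has running time $\mathrm{poly}(n,T)$, expected regret $\mathrm{poly}(n)\,T^{1-\delta}$ for a constant $\delta>0$, and rule size at most*

*(a) $2^{n^{1/200}}\cdot\mathrm{poly}(n,\log T)$, assuming ETH;*

*(b) $\mathrm{poly}(n)\cdot 2^{(\log T)^{1-\gamma}}$ for a constant $\gamma\in(0,1)$, assuming ETH;*

*(c) $\mathrm{poly}(n)\cdot T^{o(1)}$, assuming Gap-ETH.*

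The obstacle is computational, since Hedge has rule size $O(n\log n)$. It appears even when the rounds are independent and identically distributed, with availability and payoffs correlated within a round.

We prove the same bounds for batch agnostic learning of disjunctions (Theorem 4). There the size restriction has a familiar meaning. In the realizable PAC model, every efficient learner can be converted into one whose hypotheses grow only polylogarithmically with $1/\epsilon$ [Sch90]. Under ETH, disjunctions have no efficient agnostic learner of that form, whatever representation it uses.

Theorem 1 does not cover an algorithm that first sees $S^t$ and then looks up its answer in a table of size $T^{\Omega(1)}$. It is therefore incomparable with the theorem of [KS11]. Some restriction is to be expected, given the barriers of Applebaum, Barak and Xiao [ABX08] to basing unrestricted hardness of learning on NP-hard problems.

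**Our contributions:** On unsatisfiable formulas, our reduction must produce a distribution that defeats every short program. Following Hirahara [Hir22], we obtain this from secret sharing and incompressible random keys. Each vertex of a graph receives a key. The label of an example can be read only with the keys of all vertices in some $d$-clique. A counting argument shows that a $b$-bit program can exploit at most $db$ keys.

The difficulty is that $b$ is much larger than $n$, while the intended disjunction holds only $k\le n$ keys. We need a graph in which $k$ vertices, in the satisfiable case, contain more $d$-cliques than any $k^{\Omega(d)}$ vertices do in the unsatisfiable case.

We show that a random sample of a variant of Manurangsi's graph [Man17] has this property. Chalermsook et al. [CCK+17] used such sampling to exclude a complete bipartite graph $K_{r,r}$. That alone bounds the number of edges on $j$ vertices only by $O(j^{2-1/r})$, which is too weak for us. We exclude all small $r$-regular bipartite graphs at once, using an inequality of Galvin and Tetali [GT04]. A theorem of Pyber [Pyb85] then makes the number of edges nearly linear in $j$.

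**Related Work:** Efficient no-regret algorithms exist when the payoffs are stochastic and independent of availability [KNMS08], or availability is stochastic and independent of the payoffs [KMB09]. Unrestricted hardness of learning DNF, and hence of sleeping experts by [KS11], follows from assumptions on random $k$-SAT [DS16], local pseudorandom generators [DV21], or subexponential LWE [Var26].

Reductions from NP-complete problems have reached narrower hypothesis classes. Agnostic learning of disjunctions is NP-hard when the hypothesis is a disjunction [KSS94] or a halfspace [FGRW12]. Cavalar et al. [CdRGS26] prove ETH-hardness of learning when the hypotheses are monotone circuits. The closest result is Hirahara's [Hir22]: it is NP-hard to learn programs by programs that are longer by a factor $n^{1/(\log\log n)^{O(1)}}$. The results of [FGRW12, Hir22] hold at constant accuracy and under a weaker assumption than ours. As far as we know, no earlier reduction from an NP-complete problem excludes all polynomial-size circuits as hypotheses for disjunctions.

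**Organization.** Section 2 defines the online problem and the assumptions. Section 3 defines agnostic learning and states the reduction. Section 4 derives the hardness theorems from it, and Section 5 constructs it. The graph theorem needed in Section 5 is proved in Appendix A.

## 2 Setting and Notation

Let $A$ be a set of $n$ actions. The algorithm knows $n$ and $T$. On round $t$ it sees a nonempty set $S^t\subseteq A$, plays $a^t\in S^t$, and then sees the payoff function $p^t:S^t\to[0,1]$. For a ranking $\sigma$ of $A$, let $\sigma(S)$ be the highest-ranked member of $S$. The regret is

$$\max_\sigma\sum_{t=1}^T p^t(\sigma(S^t))-\sum_{t=1}^T p^t(a^t).$$

A regret bound must hold in expectation over the algorithm's coins, for every sequence fixed in advance. We write $\log$ for the logarithm to base 2.

**Definition 2** (Rule Size)**.** *A decision rule is a map $g$ with $g(S)\in S$ for every nonempty $S\subseteq A$. An algorithm has rule size $b(n,T)$ if, for every $n$ and $T$, there is a set $\mathcal G_{n,T}$ of at most $2^{b(n,T)}$ decision rules with the following property. On each round, before seeing $S^t$, the algorithm uses the history and its coins to choose $g^t\in\mathcal G_{n,T}$. It then plays $g^t(S^t)$.*

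The running time includes both choosing and evaluating the rule. Nothing is assumed about $\mathcal G_{n,T}$ except its cardinality.

### 2.1 Hardness Assumptions

An instance of *Gap-3SAT*, with constants $B\ge1$ and $\beta_0\in(0,1]$, is a 3CNF formula $\varphi$ on $m$ variables, each occurring in at most $B$ clauses. It is promised to be either satisfiable or *far from satisfiable*, meaning that every assignment falsifies at least $\beta_0m$ clauses. The task is to decide which.

ETH states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3SAT on $m_0$ clauses in time $O(2^{c_0m_0})$ [IPZ01]. Dinur's PCP theorem [Din07], followed by degree reduction [PY91], reduces 3SAT in polynomial time to Gap-3SAT with fixed $B,\beta_0$ and $m\le m_0\,\mathrm{polylog}(m_0)$. So ETH rules out time $2^{O(m^{1-\eta})}$ for this gap problem, for every $\eta>0$.

Gap-ETH [Din16, MR17], in its bounded-occurrence form, states that for some $B,\beta_0,c_0$ no bounded-error randomized algorithm solves Gap-3SAT in time $O(2^{c_0m})$. Throughout, $B$ and $\beta_0$ are fixed and $m$ is sufficiently large.

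## 3 Agnostic Learning

For a distribution $D$ on $\{0,1\}^n\times\{0,1\}$ and a boolean function $h$, define

$$\mathrm{err}_D(h)=\Pr_{(\mathbf x,y)\sim D}[h(\mathbf x)\ne y],\qquad \mathrm{adv}_D(h)=1-2\,\mathrm{err}_D(h)=\mathbb E\big[(-1)^{h(\mathbf x)+y}\big].$$

**Definition 3** (Agnostic Learning with Bounded Hypotheses)**.** *An algorithm efficiently agnostically learns a class $C$ with hypothesis size $b(n,1/\epsilon)$ if, for every $n$ and $\epsilon$, there is a set $\mathcal H_{n,\epsilon}$ of at most $2^{b(n,1/\epsilon)}$ boolean functions with the following property. Given examples from any $D$, the algorithm outputs a representation of some $h\in\mathcal H_{n,\epsilon}$, and with probability at least $0.9$,*

$$\mathrm{err}_D(h)\le\min_{f\in C}\mathrm{err}_D(f)+\epsilon.$$

*Both the algorithm and the evaluation of $h$ take time $\mathrm{poly}(n,1/\epsilon)$.*

**Theorem 4.** *Let $C$ contain the monotone disjunctions. Take any of the bounds (a)–(c) of Theorem 1, with $1/\epsilon$ in place of $T$. Under the corresponding assumption, $C$ cannot be efficiently agnostically learned with that hypothesis size.*

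By Sauer's lemma, a class of VC dimension $V$ on $\{0,1\}^n$ has at most $2^{(n+1)V}$ members. Part (a) therefore covers every hypothesis class of VC dimension at most $2^{n^{1/200}}$. Examples are polynomial threshold functions of degree $n^{1/201}$ and circuits of size $2^{n^{1/201}}$.

Both theorems follow from a single reduction, which is proved in Section 5.

**Proposition 5.** *There is a constant $c\in(0,1)$, depending only on $B$ and $\beta_0$, for which the following holds. Let $q\le1/2$ be a power of $1/2$, let $d\ge2$ be an even integer, and let $k$ be an integer with*

$$k\ge m^{10},\qquad k^d\le \exp(cq^6m).\tag{1}$$

*These parameters determine integers $n$ and $Q$ with $k\le n<k^2\le Q\le2^{O(dqm)}$, where the implied constant is absolute.*

*Given a Gap-3SAT instance $\varphi$ on $m$ variables, a randomized algorithm running in time $\mathrm{poly}(Q)$ outputs a number $\theta\ge1/Q$ and a $\mathrm{poly}(Q)$-time sampler for a distribution $D$ on $\{0,1\}^n\times\{0,1\}$, such that:*

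*(i) If $\varphi$ is satisfiable, then with probability at least $0.9$ some monotone disjunction $f$ has $\mathrm{adv}_D(f)\ge\theta$.*

*(ii) Let $\mathcal H$ be any set of at most $2^{k^{d/2}}$ boolean functions, fixed in advance. If $\varphi$ is far from satisfiable, then with probability at least $0.9$ every $h\in\mathcal H$ has $\mathrm{adv}_D(h)\le m^{-d}\theta$.*

The sampler makes choices with rational probabilities. Fair coins simulate these with exponentially small error, which we ignore.

## 4 Sleeping Experts Problem

In this section we deduce Theorems 1 and 4. Let Alg be an algorithm with the running time and regret stated in Theorem 1. We feed it examples from $D$, using the monotone form of the encoding in [KS11]. The actions are $\perp,1,\dots,n$.

Since $n+1\le Q$, there is a constant integer $\kappa\ge2$, depending only on Alg, such that its regret at horizon $T=Q^\kappa$ is at most $T/(8Q)$. Note that $n$ and $T$ do not depend on the coins of the reduction.

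> **Algorithm. Deciding Gap-3SAT**
>
> 1. Apply Proposition 5 to $\varphi$, obtaining $D$ and $\theta$.
> 2. Run Alg for $T$ rounds. On round $t$, draw $(\mathbf x^t,y^t)\sim D$ and offer $S^t=\{\perp\}\cup\{i : x^t_i=1\}$. Give payoff $1-y^t$ to $\perp$ and payoff $y^t$ to every other available action.
> 3. Repeat Step 2 independently $O(Q^2)$ times, with the same $D$. Accept if the average payoff per round exceeds $1/2+\theta/4$.

Figure 1: Using a sleeping experts algorithm to decide Gap-3SAT.

**Lemma 6.** *Suppose that (1) holds and that the rule size of Alg, with $n+1$ actions and horizon $T$, is at most $k^{d/2}$. Then the algorithm in Figure 1 decides Gap-3SAT with bounded error in time $2^{O(dqm)}$. The implied constant depends only on Alg.*

*Proof.* A decision rule $g$ defines a boolean function $h_g$, which is $0$ at $\mathbf x$ exactly when $g$ picks $\perp$ from $\{\perp\}\cup\{i:x_i=1\}$. The expected payoff of $g$ on one round is $(1+\mathrm{adv}_D(h_g))/2$.

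Suppose that $\varphi$ is satisfiable and that the conclusion of Proposition 5(i) holds. Let $\sigma$ rank the variables of $f$ first, then $\perp$, then the rest. Then $h_\sigma=f$. By the regret bound, the expected average payoff of Alg is at least

$$\frac12+\frac\theta2-\frac1{8Q}\ \ge\ \frac12+\frac{3\theta}8 .$$

Suppose instead that $\varphi$ is far from satisfiable and that the conclusion of Proposition 5(ii) holds for $\{h_g:g\in\mathcal G_{n+1,T}\}$. Given $D$, the rule $g^t$ is independent of $(\mathbf x^t,y^t)$. So the expected payoff on every round is at most $1/2+m^{-d}\theta/2\le1/2+\theta/8$.

By Hoeffding's inequality, Step 3 estimates the expected average payoff to within $1/(10Q)\le\theta/10$ with probability $0.99$. The answer is therefore correct with probability at least $0.89$. The total time is $\mathrm{poly}(Q)$. □

*Proof of Theorem 1.* We choose parameters that satisfy the hypotheses of Lemma 6. In every case $n+1\le k^2$ and $\log T=O(dqm)$.

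(a) Take $q=\Theta(m^{-1/8})$, $d=2\lceil m^{1/10}\rceil$ and $k=m^{10}$. Then $d\ln k=O(m^{1/10}\log m)$ and $q^6m=\Theta(m^{1/4})$, so (1) holds. Since $n+1\le m^{20}$, the rule size is at most

$$2^{m^{1/10}}\mathrm{poly}(m)\le m^{5d}=k^{d/2}.$$

Lemma 6 gives running time $2^{O(m^{39/40})}$, contradicting ETH.

For the other two parts, bound the $\mathrm{poly}(n)$ factor in the rule size by the $C$th power of the number of actions, for a positive integer $C$. Set $d=4C+2$. As $k^{d/2}=k^{2C}\cdot k$, it suffices to make the factor that depends on $T$ at most $k$.

(b) Take $q=\Theta(m^{-\gamma/7})$ and $k=2^{\lceil m^{1-\gamma}\rceil}$. Condition (1) holds because $q^6m=\Theta(m^{1-6\gamma/7})$. Also $\log T\le m$, so $2^{(\log T)^{1-\gamma}}\le k$. The running time is $2^{O(m^{1-\gamma/7})}$, contradicting ETH.

(c) Take $q$ to be a constant small enough that the running time in Lemma 6 is $O(2^{c_0m})$. Let $k=2^{\lfloor cq^6m/d\rfloor}$, which satisfies (1). Now $k\le T\le2^{O(m)}$, so $T^{o(1)}=2^{o(m)}\le k$. This contradicts Gap-ETH. □

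*Proof of Theorem 4.* Use the same choices of parameters with $T=Q^2$, and run the learner on $D$ with $\epsilon=1/T\le\theta/8$. If $\varphi$ is satisfiable, then with probability at least $0.8$ the hypothesis has accuracy at least $1/2+3\theta/8$. If $\varphi$ is far from satisfiable, apply Proposition 5(ii) to $\mathcal H_{n,\epsilon}$. With probability at least $0.9$ the accuracy is then at most $1/2+\theta/8$. Testing the hypothesis on $O(Q^2)$ fresh examples distinguishes the cases, in total time $\mathrm{poly}(Q)$. □

**Remark.** In part (a), $2^{(n+1)^{1/200}}\le k^d$, and the value of $Q$ chosen below is at least $k^d$. So this part still holds if the running time and the regret are both multiplied by $2^{n^{1/200}}$. In part (c), $n=2^{\Omega(m)}$, so the hard horizon $T$ is polynomial in $n$.

## 5 Construction of the Distribution

This section proves Proposition 5. We begin with a graph in which a satisfying assignment gives a clique, while a formula that is far from satisfiable gives no small dense set of any kind. The proof is in Appendix A. A set of coloured vertices is *colourful* if its colours are distinct.

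**Theorem 7.** *There is a constant $c\in(0,1)$, depending only on $B$ and $\beta_0$, for which the following holds. Let $q\le1/2$ be a power of $1/2$, let $L=\exp(cq^6m)$, and let $k$ be an integer with $m\le k\le L$. Put $N=k\lceil k(1-q)^{-m}\rceil$. From a Gap-3SAT instance $\varphi$ one can construct, in randomized time $\mathrm{poly}(N)$, a graph $G$ on $N$ vertices, each with a colour in $[k]$. With probability $1-o(1)$:*

*(i) if $\varphi$ is satisfiable, then $G$ has a colourful clique of size $k$;*

*(ii) if $\varphi$ is far from satisfiable, then every nonempty subgraph of $G$ with at most $L$ vertices has a vertex of degree at most $m^2$.*

In case (ii), a set $U$ of at most $L$ vertices can be ordered, by repeatedly removing a vertex of minimum degree, so that each vertex has at most $m^2$ later neighbours. Counting each clique at its first vertex gives

$$\#\{d\text{-cliques inside }U\}\le|U|\,m^{2d-2}.\tag{2}$$

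Now fix parameters satisfying (1), with $c$ as in Theorem 7. Then $d\le m$ and $k\le e^{qm}$. Since $(1-q)^{-m}\le4^{qm}$, we have $k\le N\le2^{O(qm)}$. Define

$$Q=N^d,\qquad u=\lceil3\log Q\rceil+10,\qquad w=6u^2,\qquad n=4kw.$$

Then $k^d\le Q\le2^{O(dqm)}$ and $w=O(m^4)$. As $k\ge m^{10}$, it follows that $k\le n<k^2\le Q$.

### 5.1 Hiding a Sign under a Key

We need a way to hide a sign so that a conjunction that knows the key can detect it. We use the connection between approximate degree and secret sharing [BIVW16], together with Sherstov's pattern matrices [She11].

Nisan and Szegedy [NS94] proved that a polynomial approximating the $\{0,1\}$-valued AND of $w$ bits pointwise to within $1/3$ has degree at least $\sqrt{w/6}=u$. By linear programming duality, there is a function $\psi:\{\pm1\}^w\to\mathbb R$ with

$$\sum_z|\psi(z)|=1,\qquad\psi(1,\dots,1)\ge\frac13,\qquad \tilde\psi(J):=\sum_z\psi(z)\prod_{j\in J}z_j=0\ \text{ whenever }|J|<u.\tag{3}$$

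Averaging over permutations of the coordinates and rescaling preserves (3). So we may take $\psi$ symmetric, and find it in time $\mathrm{poly}(w)$ by solving a linear program.

A *key* is a table $K:[w]\times[2]\to\{\pm1\}$. To generate a *ciphertext* under $K$, draw $z$ with probability $|\psi(z)|$ and, independently, a uniform $i\in[2]^w$. The ciphertext is $(i,\xi)$, where $\xi_j=z_jK(j,i_j)$. Its *hidden sign* is $s=\operatorname{sign}\psi(z)$.

For a function $g$ of the ciphertext, let $\mathrm{corr}_K(g)=\mathbb E[s\cdot g(i,\xi)]$. The next lemma, a form of the pattern matrix calculation, says that a fixed function learns almost nothing about the sign under a random key.

**Lemma 8.** *For every fixed $g$ with values in $[-1,1]$ and a uniformly random key $K$, we have $\mathbb E_K[\mathrm{corr}_K(g)^2]\le2^{-u}$.*

*Proof.* For each $i$, write the Fourier expansion $g(i,\xi)=\sum_J\hat g_i(J)\prod_{j\in J}\xi_j$. Then

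$$\mathrm{corr}_K(g)=\sum_{J\subseteq[w]}\tilde\psi(J)\;\mathbb E_i\Big[\hat g_i(J)\prod_{j\in J}K(j,i_j)\Big].$$

Distinct pairs $(J,i_J)$ give distinct monomials in the entries of $K$, and these monomials are orthonormal. The coefficient of the monomial for $(J,i_J)$ is $\tilde\psi(J)\,2^{-|J|}\,\mathbb E[\hat g_i(J)\mid i_J]$. Hence

$$\mathbb E_K[\mathrm{corr}_K(g)^2]=\sum_J\tilde\psi(J)^2\,2^{-|J|}\;\mathbb E_{i_J}\Big[\mathbb E[\hat g_i(J)\mid i_J]^2\Big]\le2^{-u}\,\mathbb E_i\sum_J\hat g_i(J)^2\le2^{-u}.$$

The first inequality uses (3), the bound $|\tilde\psi(J)|\le1$, and Jensen's inequality. The second follows from Parseval's identity. □

### 5.2 Examples from Cliques

Construct $G$ as in Theorem 7, and list the set $E$ of its colourful $d$-cliques. Then $|E|\le Q$. Give each vertex $v$ an independent uniform key $K_v$. Index the $n=4kw$ input variables by $[k]\times[w]\times[2]\times\{\pm1\}$. Define $D$ as in Figure 2, and set

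$$\theta=\frac{(k/m^2)^d}{|E|}\ \ge\ \frac1Q .$$

> **Algorithm. Sampling from $D$**
>
> 1. Choose $e\in E$ uniformly, and start with $\mathbf x=0$.
> 2. For each $v\in e$, independently generate a ciphertext $(i,\xi)$ under $K_v$, with hidden sign $s_v$. For each $j\in[w]$, set the variable $(\mathrm{colour}(v),j,i_j,\xi_j)$ to $1$.
> 3. Output $(\mathbf x,y)$, where $(-1)^y=\prod_{v\in e}s_v$.

Figure 2: The distribution produced by the reduction.

If $E$ is empty, we instead let $D$ output $\mathbf x=0$ with a uniform label, and set $\theta=1$. Every function then has advantage zero. This case does not arise when $G$ has a colourful $k$-clique, so we assume from now on that $E$ is nonempty.

The construction and the sampler take time $\mathrm{poly}(Q)$. Proposition 5 now follows from Theorem 7 and Lemmas 9 and 10 below.

Both lemmas use one consequence of Lemma 8. Let $\mathrm{adv}_e(h)$ be the advantage of $h$ conditioned on the choice of $e$. It depends only on $h$ and the keys of the vertices in $e$, and $\mathrm{adv}_D(h)$ is its average over $e\in E$.

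Fix $h$, a clique $e$, a vertex $v\in e$, and all keys other than $K_v$. Average $(-1)^{h(\mathbf x)}\prod_{v'\in e\setminus\{v\}}s_{v'}$ over the ciphertexts and signs of the other vertices. The result is a function $g$ of the ciphertext of $v$. It takes values in $[-1,1]$ and does not depend on $K_v$. Since $\mathrm{adv}_e(h)=\mathrm{corr}_{K_v}(g)$,

$$\mathbb E_{K_v}\big[\mathrm{adv}_e(h)^2\big]\le2^{-u}\le2^{-10}Q^{-3}.\tag{4}$$

**Lemma 9.** *If $G$ has a colourful $k$-clique, then with probability at least $31/32$ over the keys some monotone disjunction has advantage at least $\theta$.*

*Proof.* Let the clique be $W=\{v_1,\dots,v_k\}$, where $v_a$ has colour $a$. Let $f$ be the disjunction of the variables

$$\big(a,\ j,\ \iota,\ -K_{v_a}(j,\iota)\big),\qquad a\in[k],\ j\in[w],\ \iota\in[2].$$

Suppose that $e\subseteq W$. Then $f(\mathbf x)=0$ exactly when all $d$ strings $z$ used in Step 2 equal $(1,\dots,1)$. Writing $(-1)^{f}=2\,\mathbb I(f=0)-1$ and using (3),

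$$\mathrm{adv}_e(f)=2\,\psi(1,\dots,1)^d-\Big(\sum_z\psi(z)\Big)^d\ge2\cdot3^{-d}.$$

Every other $e\in E$ contains a vertex $v\notin W$, and $f$ does not depend on $K_v$. By (4), $\mathbb E|\mathrm{adv}_e(f)|\le1/(32Q)$. By Markov's inequality, with probability at least $31/32$ these absolute values sum to at most $1$. In that event, since $3d\le m^2$,

$$|E|\cdot\mathrm{adv}_D(f)\ge2\cdot3^{-d}\binom kd-1\ge2\Big(\frac k{3d}\Big)^d-1\ge\Big(\frac k{m^2}\Big)^d.\qquad\square$$

**Lemma 10.** *Suppose that $G$ satisfies the conclusion of Theorem 7(ii). Let $b=k^{d/2}$, and let $\mathcal H$ be a set of at most $2^b$ boolean functions that does not depend on the keys. With probability at least $1-2^{-10}$ over the keys, every $h\in\mathcal H$ has advantage at most $m^{-d}\theta$.*

*Proof.* Say that $h$ *reads* $e$ if $|\mathrm{adv}_e(h)|>1/Q$. For fixed $h$, $e$ and $v\in e$, inequality (4) shows that this has probability at most $2^{-10}/Q$, even conditioned on all keys other than $K_v$.

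Call a sequence $e_1,e_2,\dots$ in $E$ *growing* if each term contains a vertex that lies in no earlier term. Fix $h$ and a growing sequence of length $b+1$. Whether $h$ reads $e_1,\dots,e_{j-1}$ does not depend on the key of a new vertex of $e_j$. So $h$ reads all the terms with probability at most $(2^{-10}/Q)^{b+1}$.

There are at most $2^b$ functions and at most $Q^{b+1}$ sequences. By a union bound, with probability at least $1-2^{-10}$ no $h\in\mathcal H$ reads every term of a growing sequence of length $b+1$.

Assume this event, and let $h\in\mathcal H$. Take a longest growing sequence of cliques that $h$ reads, and let $U$ be their union. By (1), $|U|\le db\le k^d\le L$. Every clique that $h$ reads lies inside $U$, since otherwise it would extend the sequence. By (2), there are at most $db\,m^{2d-2}$ such cliques.

Each clique that $h$ reads contributes at most $1$ to $\sum_e\mathrm{adv}_e(h)$. The others contribute at most $|E|/Q\le1$ in total. Therefore

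$$|E|\cdot\mathrm{adv}_D(h)\le db\,m^{2d-2}+1\le k^{d/2}m^{2d}=\Big(\frac{m^4}{\sqrt k}\Big)^d\Big(\frac k{m^2}\Big)^d\le m^{-d}\Big(\frac k{m^2}\Big)^d,$$

where the last step uses $k\ge m^{10}$. □

## A Cliques versus Sparse Small Sets

We prove Theorem 7 using the following two published results.

**Theorem 11** ([Fin92])**.** *Let $f_1,\dots,f_\ell$ be nonnegative functions of a family of independent random variables, and suppose that each variable is used by at most $r$ of the functions. Then $\mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^r)^{1/r}$.*

**Theorem 12** ([Pyb85])**.** *There is an absolute constant $C_0$ such that, for all integers $r\ge1$ and $j\ge2$, every graph with $j$ vertices and at least $C_0r^2j\ln j$ edges has a nonempty $r$-regular subgraph.*

The vertices of our graph will carry sets of literals. A *conflict* is either a pair $\{x,\bar x\}$ or the set of negations of the literals of a clause. A set of literals is *valid* if it contains no conflict. Two sets are *compatible* if both are valid and no literal of one has its negation in the other.

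For a set $R$ of literals, let $R^*$ be the set of literals whose negations are not in $R$. Thus $|R|+|R^*|=2m$. Put $\beta=\beta_0/(5B)$. The next lemma, and the bound on complete bipartite graphs that follows it, adapt the argument of [Man17].

**Lemma 13.** *If $\varphi$ is far from satisfiable, then for every $R$, one of $R$ and $R^*$ contains at least $\beta m$ pairwise disjoint conflicts.*

*Proof.* Call a variable *double* if both of its literals lie in $R$, and *absent* if neither does. An absent variable has both literals in $R^*$. If there are at least $\beta m$ variables of either kind, we are done.

Otherwise, give each remaining variable the value that makes its literal in $R$ true, and set the double and absent variables arbitrarily. This assignment falsifies at least $5B\beta m$ clauses. At most $2B\beta m$ of them contain a double or absent variable. For each of the others, the corresponding conflict lies in $R$.

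A clause shares a variable with at most $3B$ clauses, itself included. So a greedy choice among these at least $3B\beta m$ clauses gives at least $\beta m$ disjoint conflicts. □

A *random set* includes each of the $2m$ literals independently with probability $q$. For a graph $H$, assign independent random sets to its vertices, and let $Z(H)$ be the probability that every edge joins compatible sets. Define

$$\alpha=(1-q)^m,\qquad\Gamma=\beta q^3m,\qquad r=\Big\lceil\frac3{\beta q^3}\Big\rceil .$$

Note that $3\le r\le4/(\beta q^3)$.

**Lemma 14.** *If $\varphi$ is far from satisfiable and $H$ is an $r$-regular bipartite graph on $j$ vertices, then $Z(H)\le(\alpha e^{-\Gamma/4})^j$.*

*Proof.* Let $\mu(R)$ be the probability that a random set is valid and contained in $R$. A conflict has at most three literals. So if $R$ contains $\ell$ disjoint conflicts, independence gives

$$\mu(R)\le(1-q)^{2m-|R|}(1-q^3)^\ell .$$

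Applying this to both $R$ and $R^*$ and using Lemma 13, we get $\mu(R)\mu(R^*)\le\alpha^2e^{-\Gamma}$.

First consider the complete bipartite graph $K_{r,r}$. Suppose all its edges join compatible sets, and let $R$ be the union of the sets on the left. Then all $2r$ sets are valid, those on the left lie in $R$, and those on the right lie in $R^*$. A union bound over the $4^m$ choices of $R$ gives

$$Z(K_{r,r})\le4^m\big(\alpha^2e^{-\Gamma}\big)^r\le\big(\alpha e^{-\Gamma/4}\big)^{2r},$$

because $4^m\le e^{3m/2}\le e^{\Gamma r/2}$.

It remains to show that $Z(H)\le Z(K_{r,r})^{j/(2r)}$. This is the Galvin–Tetali inequality [GT04]; we include its short proof from [LZ15]. Condition on the sets on the left side of $H$. For a right vertex $v$, let $f_v$ be the probability that a fresh random set is compatible with the sets at all $r$ neighbours of $v$. Then

$$Z(H)=\mathbb E\prod_v f_v\qquad\text{and}\qquad\mathbb Ef_v^r=Z(K_{r,r}).$$

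There are $j/2$ right vertices, and each left set is used by $r$ of the functions $f_v$. Theorem 11 gives the claim. □

*Proof of Theorem 7.* Let $c=\beta^2/64$. For each of the $k$ colours create $\lceil k/\alpha\rceil$ vertices, and give every vertex an independent random set. Join two vertices when their sets are compatible. This takes time $\mathrm{poly}(N)$.

(i) Fix a satisfying assignment, viewed as a set of $m$ literals. Any two of its subsets are compatible, and a random set is contained in it with probability $\alpha$. The probability that some colour has no vertex with such a set is at most $ke^{-k}=o(1)$. Choosing one such vertex of each colour gives a colourful $k$-clique.

(ii) We first show that, with probability $1-o(1)$, $G$ has no nonempty $r$-regular bipartite subgraph on at most $L$ vertices. There are at most $j^{rj}$ such graphs on the vertex set $[j]$, and at most $N^j$ injective ways to place each one in $G$. By Lemma 14, the probability that one of them appears is at most

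$$\sum_{1\le j\le L}\big(N\alpha\,L^r\,e^{-\Gamma/4}\big)^j .$$

We have $N\alpha\le2k^2\le L^3\le L^r$. Also

$$2r\ln L\le\frac8{\beta q^3}\cdot\frac{\beta^2q^6m}{64}=\frac\Gamma8 .$$

So the sum is at most $\sum_{j\ge1}e^{-j\Gamma/8}$. This is $o(1)$, since $\Gamma\ge\ln L\ge\ln m$.

Assume that no such subgraph exists, and consider any subgraph of $G$ on $j$ vertices, where $2\le j\le L$. It has a spanning bipartite subgraph with at least half of its edges. By Theorem 12, it therefore has fewer than $2C_0r^2j\ln L$ edges. Finally,

$$r^2\ln L\le\frac{16}{\beta^2q^6}\cdot\frac{\beta^2q^6m}{64}=\frac m4 .$$

Its average degree is thus at most $C_0m\le m^2$, so it has a vertex of degree at most $m^2$. The case $j=1$ is trivial. □
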